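# EXACT SMOOTHNESS CONDITIONS FOR THE ASYMPTOTIC NORMALITY OF LOW-LEVERAGE POLYNOMIAL SERIES ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how smooth a regression function $g$ must be for a polynomial series estimator to be asymptotically normal about $g$ at an observed regressor, whatever the distribution of the iid regressors on $[-1,1]^d$. The number of terms may be any symmetric function of the regressors for which the largest leverage tends to zero. For $d=1$, it is necessary and sufficient that $g$ extend holomorphically to the two discs $|z\pm1|<2$ and satisfy $g^{(m)}(\pm1)=O(m!/2^m)$. If only distributions with densities are allowed, the bound on the derivatives drops out. For $d\ge2$, the corresponding classes are the polynomials and the entire functions.

The paper also finds the exact classes for which all fitted values can be asymptotically normal at once, under iid non-normal errors and with no prior restriction on leverage. The positive results for $d=1$ rest on a finite sample inequality, valid for every design, by which high leverage certifies small bias.

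## 1. INTRODUCTION

Distribution theory for series estimators asks two things of the number of terms. It must be small enough that no observation has appreciable leverage, and large enough that the bias is negligible. Conditions that reconcile the two have been given by Andrews (1991), Gallant and Souza (1991), Newey (1997), Huang (2003), Belloni, Chernozhukov, Chetverikov, and Kato (2015), and Chen and Christensen (2015). These conditions involve eigenvalues, norms of orthonormalized bases, or Lebesgue constants. They become explicit smoothness conditions once the regressor distribution is restricted, usually by a lower bound on its density.

Andrews (1991) also gives a result that places no restriction on bounded iid regressors. He caps the number of terms by a computable rule based on the largest leverage. He then obtains asymptotic normality at an observed regressor for sufficiently smooth regression functions. The cap may grow arbitrarily slowly, however, and he notes that the required smoothness therefore cannot be made explicit (Comments 1 and 2 on his Theorem 1).

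Our aim is to identify the required smoothness for polynomial series. Let $\mathcal H$ be the class of functions on $[-1,1]$ that extend holomorphically to $\{|z-1|<2\}\cup\{|z+1|<2\}$. Let $\mathcal H_0$ be the subclass with $g^{(m)}(\pm1)=O(m!/2^m)$. The table gives the exact class of $g$ for which asymptotic normality is attainable under every regressor distribution of the stated kind.

| Distributions | One fitted value, $d=1$ | All fitted values, $d=1$ | Either, $d\ge2$ |
|---|---|---|---|
| All | $\mathcal H_0$ | polynomials | polynomials |
| With a density | $\mathcal H$ | $\mathcal H$ | entire functions |

"One fitted value" refers to symmetric truncation rules with vanishing leverage. "All fitted values" refers to arbitrary regressor-based rules and iid non-normal errors. In the latter case we also show that, for almost everywhere positive densities, the exact class is the real analytic functions. Andrews's cap attains every class other than $\mathcal H_0$. Within $\mathcal H_0$, it covers all functions that are holomorphic on slightly larger discs.

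The two discs are known from interpolation theory. Krylov (1962, Ch. 12) shows that their closure is the smallest region in which holomorphy guarantees convergence of interpolation for all choices of nodes. The conflict between stability and accuracy of polynomial fits has been studied for equispaced designs by Platte, Trefethen, and Kuijlaars (2011) and Demanet and Townsend (2019). For random designs, see Cohen, Davenport, and Leviatan (2013) and Maran and Szepesvári (2026). We know of no earlier bound on the bias by the reciprocal of the leverage, nor of an earlier exact smoothness condition for distribution-free normality. Trigonometric and Fourier flexible form series are not treated here.

Section 2 gives the bias inequality and the results for one fitted value. Section 3 considers all fitted values. Section 4 extends the lower bounds for densities to rules that use the dependent variable. Proofs are in the Appendix.

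## 2. ASYMPTOTIC NORMALITY AT AN OBSERVED REGRESSOR

We first fix notation, then state the results, and then illustrate the smoothness conditions.

### 2.1. The Model, the Estimators, and the Function Classes

Let $I=[-1,1]$ and

$$Y_i=g(X_i)+U_i,\qquad i=1,\dots,n, \tag{2.1}$$

where $X_i\in I^d$ and $g$ is continuous. List the monomials in order of nondecreasing total degree, and let $\Pi_k$ be the span of the first $k$. Let $\hat g_k$ be a least squares (LS) fit from $\Pi_k$. Write $X=(X_1,\dots,X_n)$, $\langle u,v\rangle=\sum_i u(X_i)v(X_i)$, and $\|u\|_n^2=\langle u,u\rangle$. Note that these sums are not divided by $n$.

The leverage of observation $i$ is the $i$-th diagonal element of the LS projection matrix. It equals

$$h_k(i)=\max\{p(X_i)^2/\|p\|_n^2:\ p\in\Pi_k,\ \|p\|_n>0\}. \tag{2.2}$$

Thus $h_k(i)$ is nondecreasing in $k$, $h_k(i)\ge1/n$, and $\sum_i h_k(i)\le k$. Put $h_k=\max_i h_k(i)$. Let $r_k=g-E(\hat g_k\mid X)$, so that $\|r_k\|_n^2$ is the total squared bias.

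A *truncation rule* $\kappa=\kappa_n(X)$ is a sequence of measurable functions with positive integer values. It is *symmetric* if it does not depend on the order of the observations. Define

$$T_n(i)=\frac{\hat g_\kappa(X_i)-g(X_i)}{\operatorname{Var}(\hat g_\kappa(X_i)\mid X)^{1/2}}. \tag{2.3}$$

Andrews's cap is the symmetric rule

$$\kappa_b=\max\{k:\ h_k\le b(k)\}, \tag{2.4}$$

with $\kappa_b=1$ if the set is empty.

For $d=1$, let $\Omega_R=\{|z-1|<R\}\cup\{|z+1|<R\}$. Then $\mathcal H$ consists of the $g$ that extend holomorphically to $\Omega_2$. The class $\mathcal H_0$ consists of the $g\in\mathcal H$ for which

$$\|g\|_*=\sup_{m\ge0}\ \frac{2^m}{m!}\max\{|g^{(m)}(1)|,\ |g^{(m)}(-1)|\}<\infty. \tag{2.5}$$

A function on a closed box is called *analytic* if it extends holomorphically to a neighborhood of the box, and *entire* if it extends to $\mathbb C^d$.

### 2.2. Assumptions and Results

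The first result is deterministic.

**THEOREM 1:** *Let $d=1$.*

*(a) The product $h_{k+1}\|r_k\|_n^2$ is bounded over all $n$, all $k$, and all designs $X\in I^n$ if and only if $g\in\mathcal H_0$. In that case it is at most $C\|g\|_*^2$ for an absolute constant $C$.*

*(b) If $g$ is holomorphic and bounded by $M$ on $\Omega_R$ for some $R>2$, then for every design*

$$h_{k+1}\|r_k\|_n^2\le 22M^2(2/R)^{2k-2}. \tag{2.6}$$

COMMENT: The usual bound on $\|r_k\|_n^2$ is $n$ times the squared uniform approximation error. No factor $n$ appears in Theorem 1. If one more term would give some observation high leverage, then the total squared bias is already bounded, even when $k$ is tiny relative to $n$.

The distributional results use the following assumptions.

**ASSUMPTION A:** *The $X_i$ are iid with distribution $F$ on $I^d$. The $U_i$ are independent of each other and of the regressors. They have mean zero, variances bounded away from zero and infinity, and uniformly integrable squares.*

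**ASSUMPTION B:** *$b(k)\to0$, and $b(k)\ge ck^{-a}$ for some $c,a>0$.*

Call the pair $(g,F)$ *admissible* if some symmetric truncation rule satisfies

$$h_\kappa\to_p0\quad\text{and}\quad T_n(1)\to_d N(0,1). \tag{2.7}$$

The rule may depend on $g$ and $F$.

**THEOREM 2:** *Suppose Assumption A holds.*

*(a) For $d=1$, $(g,F)$ is admissible for every $F$ if and only if $g\in\mathcal H_0$.*

*(b) For $d=1$, $(g,F)$ is admissible for every $F$ with a density if and only if $g\in\mathcal H$.*

*(c) For $d\ge2$, $(g,F)$ is admissible for every $F$ if and only if $g$ is a polynomial.*

*(d) For $d\ge2$, $(g,F)$ is admissible for every $F$ with a density if and only if $g$ is entire.*

*(e) Under Assumption B, the rule $\kappa_b$ satisfies (2.7) for all the functions and distributions in (b)–(d). It does so in (a) whenever $g$ is holomorphic on some $\Omega_R$ with $R>2$.*

COMMENTS: 1. Parts (a) and (c) concern the setting of Andrews's Assumption F. The requirement $h_\kappa\to0$ is his Assumption C(ii).

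2. The lower bounds hold even if the errors are normal and the rule is chosen with knowledge of $g$ and $F$. The densities that prove necessity in (b) and (d) are infinitely differentiable.

3. For a general $g\in\mathcal H_0$, we use the largest $k\le n$ with $h_k\le b_n$. Here $b_n\to0$ at a rate that depends on $g$ and $F$. The rule in (e) needs no such information.

4. Theorem 2 does not exclude normality at a given point under rules that leave some observations with high leverage. Section 3 allows such rules.

### 2.3. Discussion of the Smoothness Conditions

The two circles that bound $\Omega_2$ meet at $\pm i\sqrt3$. Hence $1/(3+x^2)$ lies in $\mathcal H_0$, whereas $1/(2+x^2)$ does not lie in $\mathcal H$. The function $1/(3-x)$ is admissible under every distribution. Its square is admissible under every density, but not under every distribution.

The logistic function $1/(1+e^{-\theta x})$ lies in $\mathcal H$ exactly when $|\theta|\le\pi/\sqrt3$. After rescaling, the logarithm on $[x_0,x_1]\subset(0,\infty)$ lies in $\mathcal H$ exactly when $x_1\le2x_0$. With two or more regressors, a probit function of a linear index satisfies the condition in (d). A nonconstant logistic function of such an index does not.

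The radius two has a simple source. Suppose most regressors lie near $-1$ and one lies near $1$. Each added term multiplies the squared root of that observation's leverage by a factor proportional to its distance from the rest, which is about two. The same term divides the bias near $-1$ by a factor proportional to the distance from $-1$ to the nearest singularity of $g$. The bias must become negligible before the leverage becomes appreciable.

## 3. ASYMPTOTIC NORMALITY OF ALL FITTED VALUES

We now drop both the leverage condition and symmetry. Let $\Phi$ be the standard normal distribution function. Call $(g,F)$ *uniformly admissible* if some truncation rule satisfies

$$\Delta_n=\max_{i\le n}\ \sup_t\,|P(T_n(i)\le t\mid X)-\Phi(t)|\to_p0. \tag{3.1}$$

**THEOREM 3:** *Suppose Assumption A holds with iid non-normal errors. Then $(g,F)$ is uniformly admissible*

*(a) for every $F$ if and only if $g$ is a polynomial;*

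*(b) for every $F$ with a density if and only if $g\in\mathcal H$ when $d=1$, and $g$ is entire when $d\ge2$;*

*(c) for every $F$ with an almost everywhere positive density if and only if $g$ is analytic on $I^d$.*

*In each case, the "if" part holds with the rule $\kappa_b$ under Assumptions A and B alone.*

COMMENTS: 1. That normality of all fitted values forces small leverage goes back to Huber (1973). Theorem 3 says when this is compatible with negligible bias.

2. Suppose a rule has vanishing leverage and a uniform approximation error that is $o_p(n^{-1/2})$, as Andrews's Assumption D requires. Then (3.1) holds, by (A.4) and (A.6) below. By part (a), such a condition can cover every $F$ only if $g$ is a polynomial. Thus Theorem 2(a) cannot be reached in this way.

3. The densities that prove necessity in (c) are infinitely differentiable and positive inside the cube. Hence a result of the form (3.1) for a non-analytic $g$ needs more than positivity of the density, for instance a lower bound like the one in Andrews's Example II.

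## 4. DATA-DEPENDENT TRUNCATION SEQUENCES

The lower bounds for densities cannot be avoided by using the $Y_i$. Let the errors be iid with variance $\sigma^2$, and let $\hat\kappa$ be a symmetric function of the pairs $(X_i,Y_i)$. Put

$$\hat T_n=\frac{\hat g_{\hat\kappa}(X_1)-g(X_1)}{\sigma\, h_{\hat\kappa}(1)^{1/2}}.$$

**THEOREM 4:** *Suppose Assumption A holds with iid errors. Suppose $d=1$ and $g\notin\mathcal H$, or $d\ge2$ and $g$ is not entire. Then there exist $\delta>0$ and an infinitely differentiable regressor density such that*

$$\limsup_{n\to\infty}P(|\hat T_n|>n^\delta)>0$$

*for every symmetric $\hat\kappa$ with $P(h_{\hat\kappa}\le1/2)\to1$. If $d\ge2$, any $\delta<1/2$ can be prescribed.*

COMMENT: This covers $C_p$, cross-validation, generalized cross-validation, and undersmoothed versions of them, provided the leverage bound is respected.

## APPENDIX

Let $\mathcal P_m$ denote the polynomials of total degree at most $m$, and let $F_n$ be the empirical distribution of the regressors. For a closed box $B$, let $\lambda_B$ be the uniform distribution on $B$, and put

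$$E_m(g,B)=\min_{p\in\mathcal P_m}\sup_B|g-p|,\qquad e(g,B)=\limsup_m E_m(g,B)^{1/m}.$$

Square brackets denote divided differences. We write "wp→1" for "with probability tending to one." Positive constants $c$ and $C$ may change from line to line. We use four known results.

**(R1)** If $A\subset B$, $\lambda_B(A)\ge1-\eta>0$, and $p\in\mathcal P_m$, then $\sup_B|p|\le\rho(\eta)^m\sup_A|p|$. Here $\rho(\eta)$ depends only on $\eta$ and $d$, and tends to one as $\eta\to0$ (Brudnyi and Ganzburg (1973)).

**(R2)** $g$ is analytic on $B$ if and only if $e(g,B)<1$, and entire if and only if $e(g,B)=0$. For an interval $B$ and $R>1$, we have $e(g,B)\le1/R$ if and only if $g$ extends holomorphically from $B$ to the open ellipse with parameter $R$. This ellipse has its foci at the ends of $B$, and its semiaxes sum to $R|B|/2$. (For $d=1$ this is Bernstein's theorem. For $d\ge2$ see Siciak (1962).)

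**(R3)** If $g$ is entire on every axis-parallel segment that crosses $I^d$, then $g$ is entire. This is the cross theorem of Siciak (1969), applied to ellipses of arbitrarily large parameter; see also Jarnicki and Pflug (2011).

The same holds with "a polynomial" in place of "entire," by induction on $d$. Indeed, $g(\cdot,t)$ lies in a single $\mathcal P_m$ for infinitely many $t$. For these $t$ we have a fixed interpolation identity $g(x',t)=\sum_j\ell_j(x')g(x'_j,t)$. Both sides are polynomials in $t$, so it holds for all $t$.

**(R4)** Consider the sets $\{|p|>t\}$ and $\{|g-p|>t\}$ with $t>0$ and $\deg p\le(\log n)^3$. Their Vapnik–Chervonenkis dimension is $O((\log n)^{3d})$. Hence the supremum of $|F_n-F|$ over them tends to zero in probability, uniformly in $F$ (Vapnik and Chervonenkis (1971)).

The proof of Theorem 1 uses two lemmas, in both of which $d=1$.

**LEMMA A-1:** *Suppose the design has at least $k+1$ distinct points. Let $y$ be a design point with leverage $h_{k+1}$, and let $p\in\Pi_{k+1}$ satisfy $\langle p,u\rangle=u(y)$ for all $u\in\Pi_{k+1}$. Then $p$ has at least $k-1$ zeros in $I$. Moreover, there is a monic $\omega\in\Pi_{k+1}$, whose zeros are those of $p$ in $I$ together with at most one endpoint of $I$, such that*

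$$\|\omega\|_n\le2h_{k+1}^{-1/2}|\omega(y)|. \tag{A.1}$$

PROOF OF LEMMA A-1: The polynomial $q=(x-y)p$ is orthogonal to $\Pi_k$. Suppose $q$ changes sign fewer than $k$ times in $(-1,1)$, and let $u\in\Pi_k$ be monic with these sign changes as its zeros. Then $qu$ has one sign on $I$ and $\langle q,u\rangle=0$, so $q$ vanishes on the design. In either case $q$ has at least $k$ zeros in $I$, and $p$ has at least $k-1$.

We have $\|p\|_n/p(y)=h_{k+1}^{-1/2}$. At most one zero $a$ of $p$ lies outside $I$, and it is real, say $a>1$. If $a-1\ge1-y$, delete the factor $x-a$. Otherwise replace it by $x-1$. Either change multiplies $|p(x)/p(y)|$ by at most two for $x\in I$. □

**LEMMA A-2:** *For $a_1,\dots,a_s,x,y\in I$, let $D=|g[a_1,\dots,a_s,x]|\prod_j|y-a_j|$.*

*(a) Let $R>1$ and $\theta(R)=\max\{4/R^2,\,3/(R^2-1)\}$. If $g$ is holomorphic near the closure of $\Omega_R$ and is bounded by $M$ on $\Omega_R$, then*

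$$D\le\frac{2RM}{(R^2-1)^{1/2}}\prod_{j=1}^s\Big[\theta(R)\,\frac{1-ya_j}{2}\Big]^{1/2}.$$

*(b) If $g\in\mathcal H_0$, then $D\le C\|g\|_*$ for an absolute constant $C$.*

PROOF OF LEMMA A-2: For $z\notin\Omega_R$ and $a\in I$,

$$|z-a|^2=\tfrac{1+a}{2}|z-1|^2+\tfrac{1-a}{2}|z+1|^2-1+a^2\ \ge\ R^2-1+a^2\ \ge\ (3+a^2)/\theta(R).$$

Also,

$$(y-a)^2\le3+a^2-2(1+ya)\le(3+a^2)(1-ya)/2.$$

The boundary of $\Omega_R$ has length at most $4\pi R$. Part (a) now follows from Hermite's formula

$$g[a_1,\dots,a_s,x]=\frac1{2\pi i}\oint_{\partial\Omega_R}\frac{g(z)\,dz}{(z-x)\prod_j(z-a_j)}.$$

For part (b), we first show that there is an absolute constant $C_0\ge1$ such that

$$\|g[a,\cdot]\|_*\le C_0\|g\|_*\qquad\text{for all }a\in I. \tag{A.2}$$

The argument is that of M. Riesz for power series with bounded coefficients; see Remmert (1998, Ch. 11). Let $\|g\|_*=1$. By symmetry it suffices to consider the expansion at $-1$.

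Write $G(u)=g(2u-1)=\sum_j\gamma_ju^j$, where $|\gamma_j|\le1$. The expansion of $g$ at $1$ gives $|G|\le2$ on the disc $|u-1|\le1/2$. The $m$-th Taylor coefficient of $g[a,\cdot]$ at $-1$ is $2^{-m-1}G_m((1+a)/2)$, where

$$G_m(u)=u^{-m-1}\Big(G(u)-\sum_{j\le m}\gamma_ju^j\Big).$$

For $|u|<1$ we have $|G_m(u)|\le1/(1-|u|)$. At points of the disc with $|u|>1$ we have $|G_m(u)|\le2+1/(|u|-1)$.

The boundary of the disc crosses the unit circle transversally at two nonreal points $\zeta$ and $\bar\zeta$. Hence $(u-\zeta)(u-\bar\zeta)G_m(u)$ is bounded on that boundary, uniformly in $m$. By the maximum principle, the $G_m$ are uniformly bounded on $[1/2,1]$. They are bounded by two on $[0,1/2]$. This proves (A.2).

Next, the Taylor coefficients of $g$ at $-1$ are dominated by those of $2\|g\|_*/(1-x)$. Divided differences of $(1+x)^j$ at points of $I$ are nonnegative. Therefore, for $s\ge1$ and $a_j\in[-1,1)$,

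$$|g[a_1,\dots,a_s]|\le2\|g\|_*\Big/\prod_j(1-a_j). \tag{A.3}$$

Suppose $y\ge1-1/C_0$. Each node $a_j\ge y$ has $|y-a_j|\le1/C_0$. By (A.2), such a node can be removed on replacing $g$ by $(y-a_j)g[a_j,\cdot]$, which does not increase $\|g\|_*$. If no node remains, then $D=|g(x)|\le2\|g\|_*$. Otherwise the remaining nodes satisfy $0<y-a_j\le1-a_j$, and (A.3) applied to $g[x,\cdot]$ gives $D\le2C_0\|g\|_*$.

The case $y\le-1+1/C_0$ is symmetric. If $|y|\le1-1/C_0$, choose $R\in(1,2)$ with $\theta(R)(1-1/(2C_0))\le1$, and use part (a) with $M=\|g\|_*/(1-R/2)$. □

PROOF OF THEOREM 1: If the design has at most $k$ distinct points, then $\|r_k\|_n=0$. Otherwise take $\omega$ from Lemma A-1. It has zeros $a_1,\dots,a_s$, where $k-1\le s\le k$. Put $H(x)=g[a_1,\dots,a_s,x]$. By Newton's formula, $g-\omega H\in\Pi_k$. Hence

$$h_{k+1}\|r_k\|_n^2\le h_{k+1}\|\omega H\|_n^2\le4\,\omega(y)^2\sup_I H^2.$$

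Lemma A-2(b) gives the bound in part (a). For part (b), apply Lemma A-2(a) with radii increasing to $R$. For $R\ge2$ we have $\theta(R)=4/R^2$ and $16R^2/(R^2-1)<22$.

The proof of sufficiency in Theorem 2(a) below uses only the boundedness of $h_{k+1}\|r_k\|_n^2$. So the "only if" in part (a) follows from the "only if" in Theorem 2(a). □

PROOF OF THEOREMS 2 AND 3 (SUFFICIENCY): Put $\beta_k(i)=|r_k(X_i)|/h_k(i)^{1/2}$. Given $X$, the statistic $T_n(i)$ has variance one, and its mean has modulus between $c\beta_\kappa(i)$ and $C\beta_\kappa(i)$. Its squared coefficients on the errors are at most $Ch_\kappa$. By Lindeberg's theorem,

$$\sup_t|P(T_n(i)\le t\mid X)-\Phi(t)|\le\psi(h_\kappa)+C\beta_\kappa(i), \tag{A.4}$$

where $\psi$ depends only on the error distributions and $\psi(h)\to0$ as $h\to0$.

If $g-f\in\Pi_k$, then $r_k$ is the LS residual of $f$. The Cauchy–Schwarz inequality gives

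$$\beta_k(i)\le|f(X_i)|/h_k(i)^{1/2}+\|f\|_n. \tag{A.5}$$

In particular,

$$\max_i\beta_k(i)\le2n^{1/2}E_m(g,I^d)\qquad\text{if }\mathcal P_m\subset\Pi_k. \tag{A.6}$$

For fixed $k$, the $L^2(F)$ norm and the supremum norm on the support of $F$ are equivalent on $\Pi_k$. By the strong law, $h_k\to0$ a.s. Hence $\kappa_b\to\infty$ and $h_{\kappa_b}\to0$ a.s. By definition, $h_{\kappa_b+1}>b(\kappa_b+1)$. It remains to control the $\beta_\kappa(i)$. If $g$ is a polynomial, they eventually vanish.

*Arbitrary $F$, with $d=1$.* For a symmetric rule, exchangeability gives

$$E\beta_\kappa(1)^2\le E[n\,r_\kappa(X_1)^2]=E\|r_\kappa\|_n^2. \tag{A.7}$$

If $g$ is holomorphic on some $\Omega_R$ with $R>2$ and $\kappa=\kappa_b$, the right side tends to zero by (2.6), Assumption B, and bounded convergence.

Now suppose only that $h_{k+1}\|r_k\|_n^2\le C$. Fix a constant $b\in(0,1)$. For $n\ge1/b$, let $\kappa$ be the largest $k\le n$ with $h_k\le b$. Then $\kappa\to\infty$ a.s. Since $\|r_n\|_n=0$, we have $\|r_\kappa\|_n^2\le C/b$ in all cases.

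Condition on $X_1=x$, and put $u(t)=(1-(t-x)^2/4)^N$. For fixed $N$, we have $u\in\Pi_\kappa$ eventually, and

$$n^{-1}\sum_{X_i\ne x}u(X_i)^2\to v_N=\int_{t\ne x}u^2\,dF\quad\text{a.s.}$$

Moreover, $v_N\to0$ as $N\to\infty$.

If $F\{x\}=0$, then (2.2) gives $nh_\kappa(1)\to\infty$. Since $n\,r_\kappa(X_1)^2=O_p(1)$ by (A.7), we get $\beta_\kappa(1)\to_p0$ on the event that $X_1$ is not an atom. If $F\{x\}>0$, then $\langle r_\kappa,u\rangle=0$ and the Cauchy–Schwarz inequality give

$$\limsup_n\ n^{1/2}|r_\kappa(x)|\le(Cv_N/b)^{1/2}/F\{x\}$$

for every $N$. Thus $\beta_\kappa(1)\to_p0$ for each fixed $b$. This remains true if $b=b_n\to0$ slowly enough, and (2.7) follows.

*Densities, with $g$ entire or analytic.* From here on $\kappa=\kappa_b$. There exist $c>0$ and $\rho>1$ such that, wp→1,

$$\|p\|_n\ge c\,n^{1/2}\rho^{-m}\sup_{I^d}|p|\qquad\text{for all }p\in\mathcal P_m,\ 1\le m\le(\log n)^3. \tag{A.8}$$

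To see this, let $\rho>\rho(\eta)$ and $p\neq0$. By (R1), the set $\{|p|>\rho^{-m}\sup|p|\}$ has uniform measure at least $\eta$. For $\eta$ near one, its $F$-measure is therefore at least $1/2$, and (R4) gives (A.8). If the density is positive almost everywhere, the $F$-measure is bounded away from zero for every $\eta>0$. In that case any $\rho>1$ can be used.

Let $m$ be the degree of the $(\kappa+1)$-st monomial, so that $\mathcal P_{m-1}\subset\Pi_\kappa$ and $\Pi_{\kappa+1}\subset\mathcal P_m$. If $m\le(\log n)^2$, then (A.8) and Assumption B give

$$c(m+1)^{-ad}\le h_{\kappa+1}\le C\rho^{2m}/n.$$

Since $m\to\infty$, it follows that $n^{1/2}\le\rho^{2m}$ wp→1. The same inequality holds for large $n$ if $m>(\log n)^2$. By (A.6), $\max_i\beta_\kappa(i)\to_p0$ whenever $e(g,I^d)<\rho^{-2}$. This covers entire $g$ under any density, and analytic $g$ under a positive density.

*Densities, with $d=1$ and $g\in\mathcal H$.* By (A.6), we need only consider the event $\kappa\le(\log n)^2$. The $X_i$ are distinct a.s. Take $y,p,\omega,H$ as in the proof of Theorem 1, with $k=\kappa$. By symmetry, suppose $y\ge0$. The following statements hold wp→1.

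First, fix $\varepsilon<(16\rho)^{-2}$. We claim that at most $\kappa/2$ zeros of $p$ lie in $[-1,-1+\varepsilon]$.

Scale $q=(x-y)p$ so that it is a monic polynomial with zeros in $I$, multiplied by a factor of degree at most one with supremum norm one on $I$. That factor has modulus at least $1/2$ on an interval of length $1/2$. Chebyshev's lower bound for monic polynomials then gives $\sup_I|q|\ge8^{-\kappa-1}$. By (A.8),

$$\|q\|_n^2\ge c\,n(8\rho)^{-2\kappa-2}.$$

Suppose the claim fails. Let $a_1\le a_2$ be two of the zeros in question, and put $q_1=q/((x-a_1)(x-a_2))$. Then $q_1\in\Pi_\kappa$, so $\langle q,q_1\rangle=0$. On $I\setminus[a_1,a_2]$ we have $qq_1\ge q^2/4$. On $[a_1,a_2]$, both $|qq_1|$ and $q^2$ are at most $4^{\kappa+1}\varepsilon^{\kappa-2}$. Hence

$$\|q\|_n^2\le5n\,4^{\kappa+1}\varepsilon^{\kappa-2}.$$

For large $\kappa$ the two bounds conflict, which proves the claim.

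So at least $\kappa/2-1$ zeros $a_j$ of $\omega$ satisfy $(1-ya_j)/2\le1-\varepsilon/2$. Apply Lemma A-2(a) with $R<2$ close enough to two. For some $\tau<1$, this gives

$$|\omega(y)|\sup_I|H|\le C\tau^\kappa. \tag{A.9}$$

Second, we show that

$$h_{\kappa+1}(i)\le C\kappa^2h_\kappa(i)\qquad\text{for all }i. \tag{A.10}$$

Let $\varphi_j$ be the orthonormal polynomial of degree $j$ for $\langle\cdot,\cdot\rangle$, and put $\alpha=\langle x\varphi_{\kappa-1},\varphi_\kappa\rangle$. The coefficients of the three-term recurrence have modulus at most one. Hence $\alpha^2\varphi_\kappa(X_i)^2\le5h_\kappa(i)$, and it suffices to show that $\alpha^2\ge c/\kappa^2$.

Consider the self-adjoint map on $\Pi_\kappa$ that multiplies by $x$ and then projects onto $\Pi_\kappa$. Let $u_1,\dots,u_\kappa$ be orthonormal eigenvectors, with eigenvalues $t_j$. Then $(x-t_j)u_j=\alpha\langle u_j,\varphi_{\kappa-1}\rangle\varphi_\kappa$. Since $\sum_ju_j(X_i)^2=h_\kappa(i)\ge1/n$,

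$$\alpha^2=\sum_j\|(x-t_j)u_j\|_n^2\ge n^{-1}\sum_i\min_j(X_i-t_j)^2.$$

For a small fixed $\eta>0$, any $\kappa$ intervals of length $\eta/\kappa$ cover a set of $F$-measure at most $1/2$. Its $F_n$-measure is at most $3/4$, because $\kappa\sup_x|F_n(x)-F(x)|\to_p0$. Thus $\alpha^2\ge\eta^2/(16\kappa^2)$, and (A.10) holds.

Finally, $|\omega(X_i)|\le h_{\kappa+1}(i)^{1/2}\|\omega\|_n$ by (2.2). Use (A.5) with $f=\omega H$, together with (A.1), (A.9), and (A.10). The result is

$$\max_i\beta_\kappa(i)\le C\kappa\,b(\kappa+1)^{-1/2}\tau^\kappa\to0.\qquad\square$$

For necessity we need a definition and three lemmas. Call a design *$(h,\eta,L)$-bad* if, for every $k$, either $h_k>h$ or $\beta_k(i)>L$ for more than $\eta n$ indices $i$.

**LEMMA A-3:** *Suppose $n_l\to\infty$, $L_l\to\infty$, and the sample of size $n_l$ is $(\bar h_l,\eta_l,L_l)$-bad with probability bounded away from zero.*

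*(a) If $\bar h_l$ and $\eta_l$ are bounded away from zero, then $(g,F)$ is not admissible.*

*(b) If $\bar h_l\to1$, $\eta_l\ge0$, and the errors are iid and non-normal, then $(g,F)$ is not uniformly admissible.*

PROOF OF LEMMA A-3: For a symmetric rule, $P(\beta_\kappa(1)>L_l)$ is the expected fraction of indices with $\beta_\kappa(i)>L_l$. If $h_\kappa\to_p0$, this stays away from zero along $n_l$. Then $T_n(1)$ is not tight, which proves (a).

If (3.1) held, we could select bad designs along which $\Delta_{n_l}\to0$. On these designs $\max_i\beta_\kappa(i)$ is bounded, by Chebyshev's inequality. So eventually some $i$ has $h_\kappa(i)>\bar h_l$. For this $i$, the statistic $T_n(i)$ is the sum of a constant, the term $h_\kappa(i)^{1/2}U_i/\sigma$, and a centered term with variance $1-h_\kappa(i)\to0$. Convergence to $N(0,1)$ would force $U_i$ to be normal. □

The next lemma passes from convergence in measure to uniform convergence, a device familiar from Gonchar (1975).

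**LEMMA A-4:** *(a) Suppose $R>1$ and $e(g,B)>1/R$. Then there is an $\eta>0$ such that, for infinitely many $m$, $\lambda_B\{|g-p|>R^{-m}\}\ge\eta$ for all $p\in\mathcal P_m$.*

*(b) Suppose $g$ is not a polynomial on an interval $B$. Then there is an $\eta>0$ such that, for every $m$, some $t>0$ satisfies $\lambda_B\{|g-p|>t\}\ge\eta$ for all $p\in\mathcal P_m$.*

PROOF OF LEMMA A-4: If (a) fails, there are $p_m\in\mathcal P_m$ with $\lambda_B\{|g-p_m|>R^{-m}\}\to0$. By (R1), $\limsup_m\sup_B|p_{m+1}-p_m|^{1/m}\le1/R$. So $p_m$ converges uniformly at this rate, and its limit must be $g$. This contradicts $e(g,B)>1/R$.

For (b), at most one polynomial agrees with $g$ on a set of $\lambda_B$-measure above $1/2$, and it differs from $g$ on a nonempty open set. Hence some $\eta\in(0,1/4]$ satisfies $\lambda_B\{g\ne p\}\ge2\eta$ for every polynomial $p$. Suppose $p_j\in\mathcal P_m$ and $\lambda_B\{|g-p_j|>1/j\}<\eta$ for all $j$. The $p_j$ are bounded, by (R1). Any limit point $p$ has $\lambda_B\{g\ne p\}\le\eta$, a contradiction. □

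**LEMMA A-5:** *Let $F_0,F_1,\dots$ be distributions on $I^d$, and let $\eta_l>0$. Suppose that for each $l\ge1$ there are arbitrarily large $n$, with associated $m\le(\log n)^2$, $t>0$, and $Q\in\mathcal P_m$, such that*

*(i) $|Q|\le1$ on the supports of $F_0,\dots,F_{l-1}$, and $F_l\{Q^2>l\,n\}\ge1/2$;*

*(ii) $F_0\{|g-p|>t\}\ge\eta_l$ for all $p\in\mathcal P_m$;*

*(iii) $L=t\,[\eta_l\,n/(8(m+1)^d)]^{1/2}\to\infty$ along these $n$.*

*Choose such values $n_l$ increasing fast enough, with associated $L_l\to\infty$. Let $F=\sum_{l\ge0}\mu_lF_l$, where $\mu_l=1/n_l$ for $l\ge1$ and $\mu_0$ is the remaining mass. Then, for large $l$, the sample of size $n_l$ is $(l/(l+1),\eta_l/8,L_l)$-bad with probability at least $1/6$.*

PROOF OF LEMMA A-5: Take $n_1\ge4$ and $n_{l+1}\ge2l\,n_l$. Then $\mu_0\ge1/2$ and $n_l\sum_{j>l}\mu_j\to0$. Let $n=n_l$. With probability at least $1/(2e)-o(1)$, exactly one observation is drawn from $F_l$, it has $Q^2>l\,n$, and none is drawn from a later component. On this event, (2.2) gives $h_k>l/(l+1)$ whenever $\mathcal P_m\subset\Pi_k$.

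For every other $k$, we have $\Pi_k\subset\mathcal P_m$ and $k\le(m+1)^d$. Since (R4) is uniform in $F$, we can take $n_l$ so large that, with probability at least $1-1/l$, every $p\in\mathcal P_m$ has $|g-p|>t$ at more than $\eta_ln/4$ observations. At most $\eta_ln/8$ observations have $h_k(i)>8k/(\eta_ln)$. Hence, for all these $k$ and all $p\in\mathcal P_m$,

$$|g(X_i)-p(X_i)|>L_l\,h_k(i)^{1/2}\quad\text{for more than }\eta_ln/8\text{ indices }i. \tag{A.11}$$

Take $p=g-r_k$. □

PROOF OF THEOREMS 2 AND 3 (NECESSITY): Let $Q_m^J$ be the Chebyshev polynomial of degree $m$ for an interval $J$, scaled to have supremum norm one on $J$. For real $x\notin J$, let $\phi_J(x)>1$ be the parameter of the ellipse in (R2) that passes through $x$. Then $\phi_J(x)^m/2\le|Q_m^J(x)|\le\phi_J(x)^m$. There are five cases.

*Case 1: Theorems 2(b), 2(d), and 3(b).* We first find disjoint closed intervals $J,W\subset I$ and numbers $1<R<S$ such that

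$$e(g,J\times I^{d-1})>1/R\qquad\text{and}\qquad\phi_J\ge S\text{ on }W. \tag{A.12}$$

Suppose $d\ge2$ and $g$ is not entire. By (R2) and (R3), $e(g,\cdot)>1/R$ on some axis-parallel segment, for some $R>1$. Relabel the coordinates so that $x_1$ is constant on this segment. Fix an interval $W$ that omits this constant, and let $J$ be a short interval that contains it. Then (A.12) holds, and $S$ can be made arbitrarily large by shrinking $J$.

Suppose $d=1$ and $g$ is not analytic on $I$. Then $g$ is not analytic on one of $[-1,1/2]$ and $[-1/2,1]$. Call that interval $J$. Since $e(g,J)=1$, any $W$ disjoint from $J$ will do.

Suppose $d=1$ and $g$ is analytic on $I$ but not in $\mathcal H$. Then its Taylor series at some endpoint, say $-1$, has radius $r<2$. Choose $r-1<x'<x''<1$, and put $W=[x'',1]$. Let $J$ be an interval with left end $-1$, so short that the ellipse through $x'$ contains a disc about $-1$ of radius greater than $r$. By (R2), (A.12) holds with $R=\phi_J(x')$ and $S=\phi_J(x'')$.

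We now build the components. Let $A=\sup_{I\setminus J}\phi_J$, fix $S_1\in(R,S)$, and let $\varepsilon>0$. For $j\ge1$, put $y_j=\min W+2^{-j}|W|$. Let $J_j$ be the interval centered at $y_j$ with length $\min\{2^{-j-1}|W|,\ A^{-2^j/\varepsilon}\}$. Put $J_0=J$. Let $F_j$ have a $C^\infty$ density that depends only on $x_1$ and is positive exactly when $x_1$ is interior to $J_j$. Define

$$Q(x)=Q_N^J(x_1)\prod_{j=1}^{l-1}\Big(\frac{x_1-y_j}{2}\Big)^{\lceil\varepsilon2^{-j}N\rceil}.$$

Then $|Q|\le1$ for $x_1\in J$. The same is true on $J_j$ for $1\le j<l$, because the $j$-th factor is at most $A^{-N}$ in modulus there.

On $J_l$ we have $|x_1-y_j|\ge2^{-j-2}|W|$ for $j<l$. Hence $|Q|\ge c_l(Se^{-C\varepsilon})^N$ there, where $C$ does not depend on $l$ or $\varepsilon$. The degree of $Q$ is at most $(1+\varepsilon)N+l$.

Fix $\varepsilon$ so small that $(Se^{-C\varepsilon})^{1/(1+\varepsilon)}>S_1$, and take $N=\lfloor(m-l)/(1+\varepsilon)\rfloor$. For all large $m$, we then have $Q\in\mathcal P_m$ and $|Q|\ge S_1^m$ on $J_l$. Let $m$ run through the degrees given by Lemma A-4(a) for $B=J\times I^{d-1}$, and set

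$$t=R^{-m},\qquad n=\lceil(RS_1)^m\rceil. \tag{A.13}$$

Both $S_1^{2m}/n$ and $nt^2$ grow like $(S_1/R)^m$. The density of $F_0$ is positive almost everywhere on $B$. So the hypotheses of Lemma A-5 hold, with $\eta_l$ independent of $l$. If $n_l$ grows fast enough, $F$ has a $C^\infty$ density. Both parts of Lemma A-3 apply.

*Case 2: Theorem 3(c).* Suppose $g$ is not analytic on $I^d$. After a reflection, it is not analytic on $B=[-1,1/2]\times I^{d-1}$, so $e(g,B)=1$.

Put $v_l=1-2^{-l}$ for $l\ge-1$. For $l\ge0$, let $F_l$ have a $C^\infty$ density that is positive exactly when $v_{l-1}<x_1<v_{l+1}$. Let it give mass at least $1/2$ to the set $\{x_1\ge(v_l+v_{l+1})/2\}$.

For $l\ge1$, take $Q=Q_m^{[-1,v_l]}(x_1)$. On the set just named, $|Q|\ge S_l^m$ for some $S_l>1$ and all large $m$. Choose $R_l\in(1,S_l)$, and take $\eta_l$ and the degrees $m$ from Lemma A-4(a), reducing $\eta_l$ so that the bound holds under $F_0$. Use (A.13) with $R_l$ and $S_l$. Lemmas A-5 and A-3(b) apply. The resulting density is positive inside the cube and can be taken to be $C^\infty$.

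*Case 3: Theorems 2(c) and 3(a), with $d\ge2$.* By (R3), $g$ is not a polynomial on some axis-parallel segment. We may suppose that $x_1=y_0$ on it. Let $F_0$ be uniform on the segment. For $l\ge1$, let $F_l$ be a point mass with first coordinate $y_l$, where $y_0,y_1,\dots$ are distinct.

Take $m=l$, let $Q$ be a large multiple of $\prod_{j=0}^{l-1}(x_1-y_j)$, and take $t$ and $\eta$ from Lemma A-4(b). Lemmas A-5 and A-3 apply.

*Case 4: Theorem 3(a), with $d=1$.* Since $g$ is not a polynomial, we can choose distinct points $y_0,y_1,\dots$ so that no element of $\Pi_l$ agrees with $g$ at all of $y_0,\dots,y_l$. Give $y_l$ mass $1/n_l$ for $l\ge1$, and give $y_0$ the remaining mass.

Let $n_l$ grow fast, and put $n=n_l$. With probability tending to $1/e$, the sample contains $y_l$ once, no later point, and each earlier point at least $c_ln$ times. On this event $h_k=1$ for $k>l$. For $k\le l$, we have $h_k\le C_l/n$ and $\max_{j\le l}|r_k(y_j)|\ge c_l'$. None of these constants depends on $n_l$. So the sample is $(1-1/l,0,l)$-bad if $n_l$ is large enough, and Lemma A-3(b) applies.

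*Case 5: Theorem 2(a).* By Case 1 and symmetry, we may assume that $g\in\mathcal H$ and that $2^mg^{(m)}(-1)/m!$ is unbounded.

Let $J=[-1,-2/3]$, and let $\mathcal M$ be the set of distributions on $I$ with $F(J)\ge1/2$. It is compact and metrizable in the weak topology. Let $\mathcal B_{n,l}$ be the interior of the set of $(1/4,1/8,l)$-bad designs in $I^n$. Put

$$O_l=\{F\in\mathcal M:\ F^{\otimes n}(\mathcal B_{n,l})>1/4\text{ for some }n\ge l\}.$$

Each $O_l$ is open, by the portmanteau theorem. We show that it is dense. Baire's theorem then gives an $F$ in every $O_l$, and Lemma A-3(a) completes the proof.

It suffices to approximate a distribution $F'$ with finite support $V\subset(-1,1)$ such that $V_0=V\cap\operatorname{int}J$ has mass above $1/2$. Let $\mu$ be the smallest mass of $F'$, and fix $L>l(20/\mu)^{1/2}$.

First we add support points. Let $\gamma_j$ be the Taylor coefficients of $g[V,\cdot]$ at $-1$. They tend to zero, because $g[V,\cdot]\in\mathcal H$. The sequence $2^j\gamma_j$ is unbounded, because $g$ is a polynomial plus a polynomial multiple of $g[V,\cdot]$.

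Start from an index at which $2^j|\gamma_j|$ is large, and maximize $|\gamma_j|$ over that index and all later ones. This gives an $m$ for which $2^m|\gamma_m|$ is as large as we please and $|\gamma_j|\le|\gamma_m|$ for all $j\ge m$. For $a\in V_0$, with $-1$ repeated $m$ times,

$$|g[V,-1,\dots,-1,a]|=\Big|\sum_{j\ge0}\gamma_{m+j}(1+a)^j\Big|\ge|\gamma_m|/2.$$

Form $V'$ by adding to $V$ a further $m$ distinct points near $-1$. Put $s=|V'|$ and $\omega(x)=\prod_{v\in V'}(x-v)$. For $y$ near $1$, $|\omega(y)|$ is close to $2^m\prod_{v\in V}(1-v)$. Hence we can arrange that

$$|\omega(y)\,g[V',a]|\ge L\qquad\text{for all }a\in V_0. \tag{A.14}$$

Let $p^*\in\Pi_s$ interpolate $g$ on $V'$. Then $(g-p^*)'(a)=\omega'(a)\,g[V',a]$ for $a\in V'$.

Next we choose weights. For a distribution $w$ with support $V'$ and for $k\le s$, let $p_k$ be the $L^2(w)$ projection of $g$ on $\Pi_k$. If $p^*\in\Pi_k$, then $p_k=p^*$.

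Otherwise $k<s$, and for each $a\in V'$ the residual $(g-p_k)(a)$ is a nonzero rational function of $w$. To see this, let $w$ concentrate on a $k$-element subset $K$ of $V'\setminus\{a\}$. The residual then tends to $g[K,a]\prod_{v\in K}(a-v)$. If all these limits vanished, $g[a,\cdot]$ would agree on $V'\setminus\{a\}$ with a polynomial of degree below $k-1$. That would put $p^*$ in $\Pi_k$.

So we can choose $w$ arbitrarily close to $F'$ such that, for each $k\le s$, either $p_k=p^*$ or $p_k$ differs from $g$ at every point of $V'$. We also require $w(V_0)>1/2$ and $w\{a\}\ge\mu/2$ on $V_0$.

Finally we perturb $w$. Split each atom $a\in V_0$ equally between the points $a\pm\varepsilon_a$, where

$$\varepsilon_a=|\omega(y)|\big/\big(n^{1/2}|\omega'(a)|\big).$$

Mix the result with a point mass at $y$ that receives weight $1/n$. The resulting distributions $F^{(n)}$ tend to $w$, and they lie in $\mathcal M$ for large $n$. With probability tending to $1/e$, a sample of size $n$ from $F^{(n)}$ contains $y$ exactly once and has all its frequencies within $n^{-1/3}$ of their expectations. The following statements hold uniformly over such samples as $n\to\infty$.

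By the choice of $\varepsilon_a$, we have $\|\omega\|_n^2\le(2+o(1))\,\omega(y)^2$. So $h_k\ge h_{s+1}>1/4$ for $k>s$.

Let $k\le s$. The coefficients of $g-r_k$ converge to those of $p_k$. Each point $a\pm\varepsilon_a$ is observed at least $\mu n/5$ times, so its leverage is at most $5/(\mu n)$. If $p_k\ne p^*$, then $\beta_k\to\infty$ at all these points. If $p_k=p^*$, the mean value theorem and (A.14) give

$$|r_k(a+\varepsilon_a)-r_k(a-\varepsilon_a)|\ge(2L-o(1))\,n^{-1/2}.$$

At one point of each pair, therefore, $|r_k|\ge L/(2n^{1/2})$ and $\beta_k\ge L(\mu/20)^{1/2}>l$. In both cases more than $n/8$ observations have $\beta_k(i)>l$.

These are finitely many strict inequalities, and they involve only $k\le s+1$. The design has at least $s+1$ distinct points, so they persist under small perturbations. Hence the sample lies in $\mathcal B_{n,l}$, and $F^{(n)}\in O_l$ for large $n$. □

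PROOF OF THEOREM 4: Use the density of Case 1. On the event constructed in Lemma A-5, $h_{\hat\kappa}\le1/2$ implies $\Pi_{\hat\kappa}\subset\mathcal P_m$. So (A.11) applies with $k=\hat\kappa$ and $p=\hat g_{\hat\kappa}$. By exchangeability, $P(|\hat T_n|>L_l/\sigma)$ stays away from zero along $n=n_l$.

By (A.13), $L_l=n^{1/2-\gamma-o(1)}$, where $\gamma=\log R/\log(RS_1)<1/2$. When $d\ge2$, $S_1$ can be taken arbitrarily large for fixed $R$, which makes $\gamma$ arbitrarily small. □
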